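\documentclass{article}
\usepackage{times,amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\Ot}{\widetilde O}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}

\begin{document}

\title{On the Complexity of Exact Dynamic Graph Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dynamic graph regression, a graph changes over time and one maintains the least squares solution $M^\dag b$ for an $n\times m$ matrix embedding $M$ of the graph. Chehreghani showed that $O(nm)$ arithmetic operations per update suffice. The numbers involved are long, however, and for an unweighted adjacency matrix an exact update costs about $n^3$ bit operations. We show that for $L$-bit integer data the exact solution can be updated in $\Ot((n+m)(r+1)L)$ \emph{bit} operations, where $r$ is the current rank of $M$. The algorithm is deterministic, the bound is worst-case, and nothing is assumed about the rank or the condition number. For adjacency matrices the bound is at most $\Ot(n^2L)$. This is optimal up to logarithmic factors, since the solution can be that long. In the arithmetic model, we also show that edge updates and node deletions need only $O(n^{1.4998668})$ operations, again for adjacency matrices of any rank.
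\end{abstract}

\section{Introduction}
\label{sec:introduction}

Networks gain and lose nodes and edges all the time, and a model fitted to a network has to follow these changes. The simplest model is linear. Each of the $n$ nodes is described by a row of an $n\times m$ \emph{matrix embedding} $M$, such as the adjacency matrix, and has a measured value in a vector $b$. One wants to solve
\[
\operatorname{argmin}_x \|Mx-b\|_2 .
\]
The minimizer of least norm is $M^\dag b$, where $M^\dag$ is the Moore--Penrose pseudoinverse. \emph{Dynamic graph regression} asks for this vector after every insertion or deletion of a node or an edge, and after every change of an edge weight.

Chehreghani~\cite{Che} introduced this problem, together with the class of \emph{update-efficient} embeddings. The main theorem of~\cite{Che} says that for this class, after $O(nm\min(n,m))$ operations of pre-processing, the exact solution can be updated in $O(nm)$ arithmetic operations.

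There are two obstacles to a faster exact algorithm. The larger one is the length of the numbers. Even for an unweighted graph, the entries of $M^\dag$ can have $\Omega(n)$ bits. The algorithm of~\cite{Che} then passes over $\Omega(n^3)$ bits per update, which is slower than solving a linear system from scratch with fast matrix multiplication. The smaller obstacle is that the rank of $M$ changes. The pseudoinverse is discontinuous at such changes, and data structures for the ordinary inverse do not apply directly.

We overcome both. Let $r$ be the current rank of $M$, and let $\bar r=r+1$. First, we introduce \emph{matrix expansions}, which store an inverse in about as many bits as one of its columns may need. Then we use them to prove our main result, Theorem~\ref{thm:main}: for every update-efficient embedding with $L$-bit integer data, the exact solution can be updated deterministically in
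\[
\Ot\big((n+m)\,\bar r\,L\big)\subseteq \Ot(nmL)
\]
bit operations in the worst case. Fast matrix multiplication is not used. For $n=O(m)$ the bound matches the worst-case length of the output up to logarithmic factors, for every rank $r\ge2$ and every $L$. Finally, Theorem~\ref{thm:sparse} lowers the number of arithmetic operations below $n^{3/2}$ for edge updates and node deletions. Table~\ref{tab} compares these results with the best earlier bounds that we know for general matrices.

\begin{table}[h]
\centering\small
\caption{Cost of obtaining the whole exact solution after one update, for an $n\times n$ adjacency matrix. The last column is for $O(\log n)$-bit integer data.}
\label{tab}
\begin{tabular}{l|l|l|l|l}
\hline
Method & Rank & Updates & Arithmetic & Bit\\
\hline
Chehreghani~\cite{Che} & any & all & $O(n^2)$ & $\Ot(n^3)$\\
From scratch~\cite{Sto05,BLS19,OAI} & full & all & $n^{9/4+o(1)}$ & $n^{9/4+o(1)}$\\
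Dynamic inverse~\cite{ANV} & full & edge & $O(n^{1.4998668})$ & --\\
Theorem~\ref{thm:main} & any & all & $O(n\bar r)$ & $\Ot(n\bar r)$\\
Theorem~\ref{thm:sparse} & any & edge, node del. & $O(n^{1.4998668})$ & --\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:expansions} develops matrix expansions. Section~\ref{sec:regression} proves the two theorems and applies them to graphs. Section~\ref{sec:size} gives the matching bounds on the output length, and Section~\ref{sec:conclusion} concludes.

\section{Related work}
\label{sec:related}

The algorithm of~\cite{Che} stores $M^\dag$ explicitly and revises it by the formulas of Greville and Meyer (see~\cite{BG}). Exact updates of matrix factorizations~\cite{Esc} also keep quadratically many long numbers. Other work gives up exactness. Chehreghani~\cite{Che2} maintains approximate solutions by sketching. Jiang, Peng and Weinstein~\cite{JPW} give algorithms and conditional lower bounds for approximate regression under row updates. Anand et al.~\cite{ABGZ} analyze dynamic matrix formulas in finite precision. Their precision grows with the logarithm of the condition number, which can be $\Omega(n)$ for an unweighted graph.

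A second line of work counts field operations. Sankowski~\cite{San} and van den Brand, Nanongkai and Saranurak~\cite{BNS} maintain the inverse of a nonsingular matrix in subquadratic time. Alman, Nogler and Vassilevska Williams~\cite{ANV} recently brought the cost of an entry update followed by a column query just below $n^{3/2}$. If each operation is charged for $n$-bit numbers, this is still about $n^{5/2}$. Van den Brand~\cite{vdB} extends such data structures to matrix formulas in which every inverted matrix stays nonsingular. The rank~\cite{FF} and, with randomization, a largest nonsingular submatrix~\cite{BKZ} can also be maintained under entry updates. Theorem~\ref{thm:sparse} builds on this line of work. Its additional ingredient is a deterministic treatment of rank changes that also covers the deletion of dense rows and columns.

The closest work to Theorem~\ref{thm:main} is in exact linear algebra. A nonsingular integer system can be solved in about the time of one matrix product~\cite{Sto05,BLS19}, and the exponent of matrix multiplication satisfies $\omega\le 9/4$~\cite{OAI}. Storjohann's \emph{outer product adjoint formula}~\cite{Sto15} describes the fractional part of an inverse in nearly quadratic space; see also~\cite{BLS21}. In~\cite{Sto15} the integer part is recovered separately, at a cost that depends on the condition number. Our modular expansions, and the way we peel them off, follow that formula. We pair them with expansions obtained by Gaussian elimination with complete pivoting, where, as in Wilkinson's analysis~\cite{Wil}, a product of pivots is a minor. The main new step is to merge both kinds of expansion cheaply. This lets us use the logarithmic method of Bentley and Saxe~\cite{BS}, with worst-case scheduling and global rebuilding as in~\cite{Ove}. A counterpart over polynomials is the maintenance of Frobenius forms in $\Ot(n^2)$ field operations per update~\cite{KS,BKP}.

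\section{Preliminaries}
\label{sec:prelim}

Logarithms are binary, and $\Ot$ hides factors polylogarithmic in the dimensions and bit lengths. Multiplication, division with remainder and the extended gcd of $h$-bit integers take $\Ot(h)$ bit operations~\cite{GG}. Rational outputs are binary fractions in lowest terms. Arithmetic operations include tests for zero. We write $\|F\|$ for the largest absolute value of an entry of a matrix or vector, $I$ for an identity matrix, and $e_i$ for a unit vector. Rounding is to a nearest integer.

We use one property of the update-efficient embeddings of~\cite{Che}. A graph update operation adds a constant number of matrices $cd^\top$ to $M$, and inserts or deletes at most one row and one column. The \emph{update vectors} $c,d$ and the new row and column are supplied with the operation. The data are \emph{$L$-bit}, for a given $L\ge1$, if these vectors, $M$ and $b$ have integer entries of absolute value at most $2^L$. Fixed-point data are covered by scaling. We assume $n,m\ge1$.

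For rational matrices, $F\equiv F'$ means that $F-F'$ is integral. If $F$ has $a$ rows, let $\Gamma(F)$ be the subgroup of $(\Q/\Z)^a$ generated by its columns, and let $\delta(F)=|\Gamma(F)|$. Clearly $\delta(F\pm F')\le\delta(F)\delta(F')$. For a nonsingular integer matrix $A$ we have $\delta(A^{-1})=|\det A|$.

Let $\mu_j(F)$ be the largest absolute value of a minor of $F$ of order at most $j$, where the empty minor is $1$. Let $\mu(F)=\max_j\mu_j(F)$. By the Laplace expansion, a minor of order $j$ of $F+F'$ is a signed sum of at most $4^j$ products of a minor of $F$ and the complementary minor of $F'$. Thus, for $j\ge1$,
\begin{equation}
\label{eq:sum}
\mu_j(F+F')\le4^j\mu_j(F)\mu_j(F'),\qquad \mu_j(F)\le\big(j\max\{1,\|F\|\}\big)^j,
\end{equation}
where the second bound comes from the Leibniz formula. The Cauchy--Binet formula, for $F$ with at most $k$ columns, and Jacobi's identity, for nonsingular $A$, give
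\begin{equation}
\label{eq:prod}
\mu(FF')\le2^k\mu(F)\mu(F'),\qquad \mu(A^{-1})=\mu(A)/|\det A| .
\end{equation}
If $A$ and $A+XY^\top$ are nonsingular, Woodbury's identity says
\begin{equation}
\label{eq:wood}
(A+XY^\top)^{-1}-A^{-1}=-A^{-1}X\,(I+Y^\top A^{-1}X)^{-1}\,Y^\top A^{-1}.
\end{equation}

A \emph{skeleton} of $M$ is a pair $(\cI,\cJ)$ that indexes a row basis and a column basis. Equivalently, $M_{\cI,\cJ}$ is nonsingular and its order is the rank of $M$. In that case $M=M_{:,\cJ}M_{\cI,\cJ}^{-1}M_{\cI,:}$.

\section{Update-efficient matrix expansions}
\label{sec:expansions}

The inverse of an integer matrix has long entries, but its larger minors obey the same bound as its entries. We use this to write it as a sum of rank-one matrices, of which only a few need long numbers. One sum determines the matrix modulo $1$. A second sum determines it up to a small additive error. Together they determine it exactly.

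\begin{definition}
A \emph{term} is a matrix $uv^\top/s$, given by an integer $s\ge2$ and integer vectors $u,v$ with $\|u\|,\|v\|\le s$. An \emph{expansion} is a list of terms $u_iv_i^\top/s_i$, $1\le i\le k$. Its \emph{length} is $k$, its \emph{weight} is $\sum_i\log s_i$, and its \emph{value} is
\[
\sum_i u_iv_i^\top/s_i=US^{-1}V^\top ,
\]
where $U,V$ have the columns $u_i,v_i$ and $S=\operatorname{diag}(s_1,\dots,s_k)$. The empty expansion has value $0$.
\end{definition}

An expansion of weight $h$ with an $N\times N$ value occupies $O(Nh)$ bits. Lemma~\ref{lem:peel} constructs expansions of explicit matrices. Lemma~\ref{lem:compress} reduces the weight of a given expansion, and Lemma~\ref{lem:dynamic} uses this to maintain an inverse.

\begin{lemma}
\label{lem:peel}
Let $F$ be an $a\times a'$ rational matrix with entries of $O(h)$ bits, where $h\ge1$. Let $k\ge\min(a,a')$ be a positive integer.
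\begin{enumerate}
\item If $\delta(F)\le2^h$, then in $\Ot(aa'h)$ bit operations we can find an expansion $US^{-1}V^\top\equiv F$ of length at most $k$ such that $u_i/s_i$ has order $s_i$ and $\Gamma(F)=\bigoplus_i\langle u_i/s_i\rangle$. In particular, its weight is $\log\delta(F)$.
\item If $\mu(F)\le2^h$, then in $\Ot(aa'(h+k))$ bit operations we can find an expansion of length at most $k$ and weight at most $\log\mu(F)+k\log(8k^2)$ such that $\|US^{-1}V^\top-F\|\le2k$. Moreover, some rows of $US^{-1}$ form a square matrix of determinant $\pm1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} Let $s$ be the least common denominator of $F$. It is the exponent of $\Gamma(F)$, so $s\le2^h$. If $s=1$, we stop. Otherwise let $\Phi=sF\bmod s$. This matrix is nonzero modulo every prime $p\mid s$.

We build an integer combination $u$ of its columns with the same property. Start with $u=0$. For each column $\varphi$ of $\Phi$, let $g$ be the gcd of $s$ and the entries of $u$, and set
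\[
t=s/\gcd\big(s,\ g^{\lceil\log s\rceil}\bmod s\big),\qquad u\leftarrow(u+t\varphi)\bmod s .
\]
Here $t$ is the largest divisor of $s$ coprime to $g$. Fix a prime $p\mid s$. If $u$ is nonzero modulo $p$, then $p\mid t$ and $u$ does not change modulo $p$. Otherwise $t$ is a unit modulo $p$, and $u$ becomes $t\varphi$ modulo $p$. So the final $u$ is nonzero modulo every such $p$, and $u/s\in\Gamma(F)$ has order $s$.

With $O(a)$ extended gcds and products modulo $s$, find an integer vector $y$ with $y^\top u=1\pmod s$. Let $v=\Phi^\top y\bmod s$, output the term $uv^\top/s$, and put $F'=F-uv^\top/s$. The homomorphism $\psi(f)=(y^\top f)u$ maps $\Gamma(F)$ into $\langle u/s\rangle$ and fixes $u/s$, so it is a projection. The columns of $F'$ are the images of the columns of $F$ under $1-\psi$. Hence
\[
\Gamma(F)=\langle u/s\rangle\oplus\Gamma(F'),
\]
and we continue with $F'$ modulo $1$.

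The successive denominators satisfy $s_{i+1}\mid s_i$ and $\prod_i s_i=\delta(F)$. The first round costs $\Ot(aa'h)$, and round $i+1$ costs $\Ot(aa'\log s_i)$. This gives the running time. If there are $j\ge1$ terms and $p$ is a prime dividing $s_j$, then $(\Z/p\Z)^j$ is both a subgroup and a quotient of $\Gamma(F)$. The first fact gives $j\le a$, and the second gives $j\le a'$.

\emph{Part 2.} Let $\Phi_1$ be $F$ rounded entrywise. In round $i$, let $s_i=\|\Phi_i\|$, and stop if $s_i\le1$. Otherwise choose a pivot entry of absolute value $s_i$. Let $u_i$ be its column, and let $v_i^\top$ be its row multiplied by the sign of the pivot. Output $u_iv_i^\top/s_i$, and let $\Phi_{i+1}$ be $\Phi_i-u_iv_i^\top/s_i$ rounded entrywise.

The pivot row and column become zero and stay zero. So the number $j$ of terms is at most $k$. The $j+1$ roundings and the last matrix $\Phi_{j+1}$ cause a total error of at most $(j+1)/2+1\le2k$.

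On the pivot rows, taken in order, $US^{-1}$ is triangular with diagonal entries $\pm1$. On the pivot columns, $V^\top$ is triangular with diagonal entries $s_i$. Therefore $\prod_i s_i$ is the absolute value of a minor of order $j$ of $US^{-1}V^\top$. By~\eqref{eq:sum}, it is at most $4^k\mu(F)(2k^2)^k$. This bounds the weight. Round $i$ works with integers of $O(\log s_i)$ bits, so the running time follows.
\end{proof}

\begin{lemma}
\label{lem:compress}
Suppose we are given an expansion of length at most $k$ and weight at most $h$, where $1\le k\le h$, whose value is an $N\times N$ matrix $P$. In $\Ot(Nkh)$ bit operations we can find each of the following.
\begin{enumerate}
\item An expansion of length at most $k$ and weight $\log\delta(P)$, whose value $P'$ satisfies $P'\equiv P$.
\item An expansion of length at most $k$ and weight at most $\log\mu(P)+k\log(192k^7)$, whose value $P'$ satisfies $\|P'-P\|\le6k^2$.
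\end{enumerate}
\end{lemma}

\begin{proof}
Let $P=US^{-1}V^\top$. In each part we apply Lemma~\ref{lem:peel} twice, to matrices with at most $Nk$ entries. If the first application returns the empty expansion, so do we.

\emph{Part 1.} The $i$th column of $US^{-1}$ has order dividing $s_i$, so $\delta(US^{-1})\le2^h$. Lemma~\ref{lem:peel}(1) gives $US^{-1}\equiv U_1S_1^{-1}V_1^\top$, where $S_1=\operatorname{diag}(s_i')$. Compute
\[
Y=S_1^{-1}V_1^\top V^\top\bmod 1 .
\]
Then $P\equiv U_1Y$. The columns of $Y$ lie in $\bigoplus_i(\frac1{s_i'}\Z/\Z)$. By the direct sum property in Lemma~\ref{lem:peel}(1), multiplication by $U_1$ is injective on this group. Hence $\delta(Y)=\delta(P)\le2^h$. A second application gives $Y\equiv\sum_i f_ig_i^\top/t_i$, with weight $\log\delta(P)$. We output the terms $(U_1f_i\bmod t_i)\,g_i^\top/t_i$.

\emph{Part 2.} Write $P=U\bar V^\top$ with $\bar V=VS^{-1}$. We have $\|\bar V\|\le1$ and $\mu(U)\le k^k2^h$. By~\eqref{eq:sum} and~\eqref{eq:prod}, $\log\mu(P)=\Ot(h)$. Lemma~\ref{lem:peel}(2), applied to $U$, gives
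\[
\|U-\bar U_1V_1^\top\|\le2k,\qquad \bar U_1=U_1S_1^{-1},\qquad \|\bar U_1\|\le1 .
\]
Compute $V_1^\top\bar V^\top$, rounding each product of two entries before it is added, and call the result $Y$. Its error is at most $k$. Therefore
\[
\|P-\bar U_1Y\|\le2k^2+k^2=3k^2 .
\]

Let $\Lambda$ be a square matrix of determinant $\pm1$ formed by rows of $\bar U_1$. Then $\Lambda Y$ is within $3k^2$ of a submatrix of $P$ with at most $k$ rows. By~\eqref{eq:sum}, $\mu(\Lambda Y)\le(12k^3)^k\mu(P)$. Also $\mu(\Lambda^{-1})=\mu(\Lambda)\le k^k$. Now~\eqref{eq:prod} gives
\[
\mu(Y)\le(24k^4)^k\mu(P).
\]
Applying Lemma~\ref{lem:peel}(2) to $Y$, we get terms $f_ig_i^\top/t_i$ whose sum is within $2k$ of $Y$, with $\prod_it_i\le(192k^6)^k\mu(P)$.

Compute $\bar U_1f_i$, again rounding each product, and call the result $\tilde f_i$. Then $\|\tilde f_i-\bar U_1f_i\|\le k$ and $\|\tilde f_i\|\le kt_i$. We output the terms $\tilde f_i(kg_i)^\top/(kt_i)$. Their weight is as claimed. Their sum differs from $P$ by at most $3k^2+k\cdot2k+k\cdot k=6k^2$.

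\emph{Running time.} Each application of Lemma~\ref{lem:peel} costs $\Ot(Nkh)$. Each of the remaining matrix products combines two expansions of length at most $k$ and weight $\Ot(h)$. A pair of terms with denominators $s$ and $s'$ causes $O(N)$ operations on integers of $O(\log(kss'))$ bits, since every product is reduced or rounded at once. The sum over all pairs is $\Ot(Nkh)$.
\end{proof}

\begin{lemma}
\label{lem:dynamic}
Fix a constant $\kappa\ge1$, and let $N$, $T$ and $\lambda\ge\log(2NT)$ be given. Let $A_0$ be the identity of order $N$. In step $t\le T$ we receive $N\times\kappa$ integer matrices $X_t,Y_t$ with $\|X_t\|,\|Y_t\|\le2^\lambda$, such that $A_t=A_{t-1}+X_tY_t^\top$ is nonsingular. A query supplies an integer vector $g$ with $\|g\|\le2^\lambda$ and asks for the exact vector $A_t^{-1}g$ or $g^\top A_t^{-1}$. Every step and every query can be handled deterministically in $\Ot(NT\lambda)$ bit operations.
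\end{lemma}

\begin{proof}
For $0\le s<t\le T$, let
\[
F_{s,t}=A_t^{-1}-A_s^{-1}=A_t^{-1}(A_s-A_t)A_s^{-1}.
\]
This matrix has rank at most $\kappa(t-s)$. We first show that
\begin{equation}
\label{eq:height}
\log\delta(F_{s,t})=O(T\lambda),\qquad\log\mu(F_{s,t})=O(T\lambda).
\end{equation}
The matrix $E=A_t-I$ has rank at most $\kappa T$, and $\|E\|\le2^{O(\lambda)}$. In the Laplace expansion of a minor of $I+E$, only the products that involve a minor of $E$ of order at most $\kappa T$ survive. There are at most $(N+1)^{2\kappa T}$ of them, and each is at most $\mu_{\kappa T}(E)$ in absolute value. So $\mu(A_t)\le2^{O(T\lambda)}$. Both $\delta(A_t^{-1})=|\det A_t|$ and $\mu(A_t^{-1})$ are at most $\mu(A_t)$. Now~\eqref{eq:height} follows from the inequality for $\delta$ and from~\eqref{eq:sum} with $j=\kappa T$.

A \emph{block of level $j$} is an interval $(s,t]$ with $t-s=2^j$ and $2^j\mid s$. Let $\eta=12\kappa^2T^2$, and choose an integer $\pi=O(\lambda)$ with $2^\pi>2N\eta2^\lambda$. A block of level $j$ is \emph{ready} when we hold two expansions, each of length at most $\kappa2^j$ and weight $O(T\lambda)$, whose values $P,Q$ satisfy
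\begin{equation}
\label{eq:ready}
P\equiv F_{s,t},\qquad\|Q-2^\pi F_{s,t}\|\le12\kappa^24^j\le\eta .
\end{equation}

\emph{Using a ready block.} We compute $Pg$ and $Qg$ exactly. The inner products $v_i^\top g$ cost $\Ot(N\sum_i(\log s_i+\lambda))=\Ot(NT\lambda)$. Each coordinate is then a sum of fractions whose total length is $O(T\lambda)$. Adding them along a balanced binary tree costs $\Ot(T\lambda)$. By~\eqref{eq:ready}, $F_{s,t}g$ is the unique vector that is congruent to $Pg$ and differs from $2^{-\pi}Qg$ by less than $1/2$ in every coordinate. So we obtain $F_{s,t}g$ in $\Ot(NT\lambda)$ bit operations. The product $g^\top F_{s,t}$ is symmetric.

\emph{Level $0$.} In step $t$, we obtain $A_{t-1}^{-1}X_t$ and $Y_t^\top A_{t-1}^{-1}$ by $2\kappa$ queries. In lowest terms their entries have $O(T\lambda)$ bits, and their denominators divide $\det A_{t-1}$. By~\eqref{eq:wood}, we can write $F_{t-1,t}$ as a sum of $\kappa$ matrices $uv^\top/s$, with $s\ge2$ and with integers of $O(T\lambda)$ bits. Reducing $u$ and $v$ modulo $s$ gives $P$.

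For $Q$, write each $2^\pi uv^\top/s$ as $fw^\top$ with $w=v/\max\{1,\|v\|\}$, and let $s'=\max\{2,\lceil\|f\|\rceil\}$. Rounding $f$ and $s'w$ gives a term with denominator $s'$ that is within $1$ of $fw^\top$. So the block $(t-1,t]$ is ready in step $t$, at cost $\Ot(NT\lambda)$.

\emph{Level $j\ge1$.} Suppose both halves of $(s,t]$ are ready, and let $k=\kappa2^j$. Concatenate their first expansions and apply Lemma~\ref{lem:compress}(1). The result has weight $\log\delta(F_{s,t})=O(T\lambda)$.

Concatenate their second expansions. The value $Q_0$ has rank at most $k$ and is within $6\kappa^24^j$ of $2^\pi F_{s,t}$. By~\eqref{eq:sum} and~\eqref{eq:height},
\[
\mu(Q_0)\le4^k\,2^{\pi k}\mu(F_{s,t})\,(k\eta)^k\le2^{O(T\lambda)} .
\]
Lemma~\ref{lem:compress}(2) gives an expansion of weight $O(T\lambda)$ and adds at most $6\kappa^24^j$ to the error. So~\eqref{eq:ready} holds. The two new weight bounds do not depend on the weights of the halves, so the constants do not grow with $j$. The merge costs $\Ot(2^jNT\lambda)$.

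\emph{Scheduling.} For $j\ge1$, the merge for a block of level $j$ that ends at time $t$ is spread over the steps $t+2^{j-1}+1,\dots,t+2^j$. By induction, its halves are ready when it starts. At most one merge per level is active, so a step costs $\Ot(NT\lambda)$.

\emph{Queries.} After step $t\ge1$, let
\[
\tau_j=\max\{0,\ 2^j(\lfloor t/2^j\rfloor-1)\}.
\]
Then $\tau_0=t-1$, and $\tau_j=0$ for $j\ge\log t$. The interval $(\tau_{j+1},\tau_j]$ consists of at most two blocks of level $j$. They end no later than $t-2^j$, so they are ready. Together with $(t-1,t]$, these blocks partition $(0,t]$. Hence $A_t^{-1}$ is $I$ plus the matrices of $O(\log 2T)$ ready blocks, and a query costs $\Ot(NT\lambda)$.
\end{proof}

\section{Exact dynamic graph regression under least squares error}
\label{sec:regression}

We now reduce regression with a matrix of changing rank to a linear system that is always nonsingular. The system is built from a skeleton of $M$, and its entries are as short as those of $M$. Lemma~\ref{lem:skeleton} repairs the skeleton after an update, and Lemma~\ref{lem:system} describes the system.

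\begin{lemma}
\label{lem:skeleton}
Let $(\cI,\cJ)$ be a skeleton of a real matrix $M$, and let $M'=M+cd^\top$. Define
\begin{gather*}
\alpha=M_{\cI,\cJ}^{-1}c_\cI,\qquad \beta^\top=d_\cJ^\top M_{\cI,\cJ}^{-1},\qquad \gamma=1+d_\cJ^\top\alpha=1+\beta^\top c_\cI,\\
\hat c=c-M_{:,\cJ}\alpha,\qquad \hat d^\top=d^\top-\beta^\top M_{\cI,:}.
\end{gather*}
With $O(n+m)$ zero tests on these quantities, we can find a skeleton of $M'$. It arises by adding at most one index to, and removing at most one index from, each of $\cI$ and $\cJ$.
\end{lemma}

\begin{proof}
Let $r$ be the rank of $M$. If $\hat c\ne0$, let $\cI^+=\cI\cup\{i\}$ for some $i$ with $\hat c_i\ne0$. Otherwise let $\cI^+=\cI$. Define $\cJ^+$ from $\hat d$ in the same way. Then $\cI^+$ is a row basis of $[M\ \,c]$, and $\cJ^+$ is a column basis of $M$ with the row $d^\top$ appended. So the rows $\cI^+$ span the rows of $M'$, and the columns $\cJ^+$ span its columns.

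If $\hat c\ne0$, the columns $\cJ^+$ of $M'$ are also independent. Indeed, $c$ is then outside the column space of $M$, so $M'x=0$ implies $d^\top x=0$ and $Mx=0$. For $x$ supported on $\cJ^+$, this forces $x=0$. Likewise, if $\hat d\ne0$, the rows $\cI^+$ of $M'$ are independent. There are three cases.
\begin{enumerate}
\item Both $\hat c$ and $\hat d$ are nonzero. Then $(\cI^+,\cJ^+)$ is a skeleton of $M'$.
\item At least one of them is zero, and $\gamma\ne0$. Then $M'$ has rank at most $r$, and $\det M'_{\cI,\cJ}=\gamma\det M_{\cI,\cJ}\ne0$. We keep $(\cI,\cJ)$.
\item At least one of them is zero, and $\gamma=0$. Then $\alpha$ and $\beta$ are nonzero. If $\hat c=0$, then $M'_{:,\cJ}\alpha=\gamma c=0$, and we remove from $\cJ^+$ an index at which $\alpha$ is nonzero. If $\hat d=0$, we likewise remove from $\cI^+$ an index at which $\beta$ is nonzero. The resulting sets still span, and they have equal size. If exactly one of $\hat c,\hat d$ is nonzero, one of the sets is independent by the previous paragraph. If both are zero, the common size is $r-1$, which is at most the rank of $M'$. In either situation both sets are bases.\qedhere
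\end{enumerate}
\end{proof}

We store index sets $\cI,\cJ$ of equal size in $q$ \emph{slots}. A slot is either empty or holds one row index and one column index. Let $S_\cI$ be the $n\times q$ matrix whose column for a slot is $e_i$ if the slot holds the row index $i$, and zero if it is empty. Define the $m\times q$ matrix $S_\cJ$ likewise. Let $Z$ be the diagonal $0/1$ matrix that marks the empty slots. A repair by Lemma~\ref{lem:skeleton} changes at most two slots. Put
\[
C=MS_\cJ,\qquad R=S_\cI^\top M,\qquad W=S_\cI^\top MS_\cJ+Z,
\]
and let $A=\operatorname{diag}(B,H)$, where
\[
B=\begin{pmatrix}I&-C&0\\0&W&-R\\0&0&I\end{pmatrix},\qquad
H=\begin{pmatrix}I&C&0&0\\C^\top&Z&0&0\\0&0&I&R^\top\\0&Z-W&R&Z\end{pmatrix}.
\]
The order of $A$ is $2n+2m+3q$, and $A=I$ when all slots are empty. The matrix $H$ encodes the classical formula for the pseudoinverse of a full-rank factorization~\cite{BG}.

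\begin{lemma}
\label{lem:system}
If $M_{\cI,\cJ}$ is nonsingular, then so is $A$, and
\begin{equation}
\label{eq:Binv}
B^{-1}=\begin{pmatrix}I&CW^{-1}&CW^{-1}R\\0&W^{-1}&W^{-1}R\\0&0&I\end{pmatrix}.
\end{equation}
If $(\cI,\cJ)$ is a skeleton, then $CW^{-1}R=M$, and the third block of $H^{-1}(b,0,0,0)$ is $M^\dag b$.
\end{lemma}

\begin{proof}
The empty slots contribute an identity matrix as a direct summand, so assume there are none. Equation~\eqref{eq:Binv} is checked by multiplication. Since $W$ is nonsingular, so are $C^\top C$ and $RR^\top$. The matrix $H$ is block triangular with two diagonal blocks, whose Schur complements are $-C^\top C$ and $-RR^\top$. So $H$ is nonsingular.

Now let $(\cI,\cJ)$ be a skeleton, so that $M=CW^{-1}R$, and let $H(f,w,x,y)=(b,0,0,0)$. The equations $f+Cw=b$ and $C^\top f=0$ say that $Cw$ is the orthogonal projection of $b$ onto the column space of $M$. The equation $Rx=Ww$ gives $Mx=Cw$, so $x$ is a least squares solution. Finally, $x=-R^\top y$ lies in the row space of $M$. Hence $x=M^\dag b$.
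\end{proof}

\begin{theorem}
\label{thm:main}
Let $M$ be an $n\times m$ update-efficient matrix embedding with $L$-bit data, and let $\bar r=1+\operatorname{rank}M$. There is a deterministic algorithm that uses $\Ot(nm\bar rL)$ bit operations for pre-processing, and after any graph update operation outputs the exact solution $M^\dag b$ in
\[
\Ot\big((n+m)\,\bar r\,L\big)
\]
bit operations in the worst case. The values of $n$, $m$ and $\bar r$ are the current ones, and $b$ may be replaced at every operation. For arbitrary real data, the corresponding bounds are $O(nm\bar r)$ and $O((n+m)\bar r)$ arithmetic operations.
\end{theorem}

\begin{proof}
An \emph{elementary update} adds a matrix $cd^\top$ to $M$, or inserts or deletes a zero row or column. A graph update operation is a constant number of elementary updates on integers of $O(L)$ bits. To insert a row, we insert a zero row and then fill it. To delete a row, we read it, subtract it and delete the zero row. Columns are treated in the same way.

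\emph{Instances.} Fix a time, and let $n_0,m_0,\bar r_0$ be the parameters at that time. An \emph{instance} started at that time will process at most $3\bar r_0$ elementary updates. It pads $M$ with $3\bar r_0$ spare zero rows and as many spare zero columns, and it has $q=4\bar r_0$ slots. Zero rows do not affect $M^\dag b$, and zero columns only add zero coordinates to it. So inserting or deleting them only changes a table of indices.

The instance stores the slots, $C$ and $R$ explicitly. It maintains $A$ by Lemma~\ref{lem:dynamic}, with
\[
N=O(n_0+m_0),\qquad T=4\bar r_0,\qquad\lambda=O(L+\log(n_0+m_0)).
\]
A step or a query costs $\Ot((n_0+m_0)\bar r_0L)$ bit operations. We call this one \emph{unit}. When the slots hold a skeleton, Lemma~\ref{lem:system} shows that one query returns $M^\dag b$, or any row or column of $M$.

\emph{Adding $cd^\top$.} By~\eqref{eq:Binv}, multiplying $B^{-1}$ by $(0,S_\cI^\top c,0)$ on the right gives $\alpha$ and $C\alpha$. Multiplying it by $(0,d^\top S_\cJ,0)$ on the left gives $\beta^\top$ and $\beta^\top R$. These numbers have the common denominator $\det B$, which has $O(T\lambda)$ bits. So $O(1)$ units give all quantities of Lemma~\ref{lem:skeleton}, and hence the new skeleton. If a row or column enters the skeleton, we query its old value and add the contribution of $cd^\top$. We then revise $C$ and $R$ directly.

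With the old slots, $C$, $R$ and $W$ change by
\[
c(S_\cJ^\top d)^\top,\qquad (S_\cI^\top c)d^\top,\qquad (S_\cI^\top c)(S_\cJ^\top d)^\top .
\]
Changing two slots then alters a constant number of rows and columns of $A$. So the total change of $A$ is $XY^\top$, where $X,Y$ have a constant number of columns and integer entries of $O(L)$ bits. The new $A$ is nonsingular by Lemma~\ref{lem:system}. We pass the total change to Lemma~\ref{lem:dynamic} as one step. The update costs $O(1)$ units.

\emph{Loading an instance.} Suppose we know a skeleton $(\cI,\cJ)$ and the rows and columns of $M$ that it indexes. We start with empty slots and fill them one at a time. Let $(\cI',\cJ')$ be the part already loaded, with $M_{\cI',\cJ'}$ nonsingular. Take $j\in\cJ\setminus\cJ'$. One query to $B^{-1}$ gives
\[
M_{:,j}-M_{:,\cJ'}M_{\cI',\cJ'}^{-1}M_{\cI',j}.
\]
This vector vanishes on $\cI'$. It does not vanish on all of $\cI$, because the columns of $M_{\cI,\cJ}$ are independent. Choose $i\in\cI$ where it is nonzero, and put $(i,j)$ into an empty slot. The enlarged submatrix is nonsingular, because its Schur complement is this nonzero entry. A constant number of rows and columns of $A$ change. So loading takes $\bar r_0-1$ steps of $O(1)$ units each.

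\emph{Rebuilding.} We divide the elementary updates into phases. A phase that starts with $\bar r=\bar r_0$ has $\ell=\lceil\bar r_0/4\rceil$ updates. An elementary update changes each of $\bar r$ and $n+m$ by at most one, and $n+m\ge\bar r$. So both quantities stay within a factor $2$ of their values at the start of the phase. This phase and the next together have at most $3\bar r_0$ updates.

At the start of a phase, we copy the skeleton, $C$ and $R$ from the instance in service. This costs one unit. We start a new instance and give it a queue that contains its loading steps. The updates of the phase are processed by the instance in service and are also appended to this queue. At each update, the new instance executes up to five items from its queue. Since $\bar r_0-1\le4\ell$, the queue is empty at the end of the phase. The new instance then serves the next phase. Over its lifetime it performs at most $4\bar r_0=T$ steps and uses at most $q$ slots. Two instances exist at any time, and the unit of each is $\Ot((n+m)\bar rL)$ in terms of the current parameters.

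\emph{Pre-processing.} We start with the $n\times m$ zero matrix, for which an instance with empty slots is correct. We fill in the rows or the columns of $M$, whichever are fewer, by $\min(n,m)$ elementary updates. The rank never exceeds that of $M$, so this costs $\Ot(nm\bar rL)$.

\emph{Real data.} In place of Lemma~\ref{lem:dynamic}, store $A_t^{-1}$ as $I$ plus the factored corrections~\eqref{eq:wood} of all steps so far. A step or a query then takes $O(NT)$ arithmetic operations, and the rest of the proof is unchanged.
\end{proof}

When the update vectors are sparse, the number of arithmetic operations can be reduced further. We use three known results over the reals, for matrices of order $N$.
\begin{itemize}
\item The inverse of a matrix that stays nonsingular can be maintained deterministically with $N^{\omega+o(1)}$ operations of initialization, $O(N^{1.4998668})$ per change of an entry, and $O(N^{0.4998668})$ per query of an entry of the inverse. The bounds are worst-case \cite[Theorem~8.8 and Lemma~D.1]{ANV}.
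\item An $N\times\sqrt N$ matrix can be multiplied by a $\sqrt N\times N$ matrix in $N^{2+o(1)}$ operations~\cite{Uzn}.
\item A skeleton can be found, and a nonsingular matrix can be inverted, in $N^{\omega+o(1)}$ operations~\cite{IMH}.
\end{itemize}

\begin{theorem}
\label{thm:sparse}
Let $M$ be a real $n\times m$ matrix of any rank, and let $N=n+m$. Suppose each update changes an entry of $b$, inserts a zero row or column, deletes an arbitrary row or column, or adds $cd^\top$ to $M$, where $c$ and $d$ have at most $z$ nonzero entries. After $N^{\omega+o(1)}$ operations of pre-processing, the whole vector $M^\dag b$ can be maintained deterministically with the following worst-case number of arithmetic operations per update:
\begin{enumerate}
\item $O(N^{1.4998668})$, if $z$ is a constant;
\item $O(Nz)+N^{3/2+o(1)}$, for every $z\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
First consider $O(N)$ updates. We use $O(N)$ slots and $O(N)$ spare rows and columns. Write the padded matrix as $M=D_1M_0D_2$, with diagonal $0/1$ matrices $D_1,D_2$. We delete a row or column by setting an entry of $D_1$ or $D_2$ to zero, and we never reuse its position. Updates $cd^\top$ are added to $M_0$.

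Let $\tilde b$ be $b$ placed in the first block of $H$ and padded with zeros. By Lemma~\ref{lem:system}, the inverse of $\left(\begin{smallmatrix}A&-\tilde b\\0&1\end{smallmatrix}\right)$ contains $B^{-1}$, and its last column contains $M^\dag b$. The blocks of this matrix are signed sums of products of $I,M_0,D_1,D_2,S_\cI,S_\cJ,Z,b$ and their transposes. We remove the products as in~\cite{vdB}. If $A'+XY$ is nonsingular, then so is
\[
\begin{pmatrix}A'&X\\-Y&I\end{pmatrix},
\]
and the leading block of its inverse is $(A'+XY)^{-1}$. A constant number of such replacements gives a nonsingular matrix $\hat A$ of order $O(N)$ in which no products occur.

An update, together with the repair of the skeleton, changes $\hat A$ by a constant number of rank-one matrices whose factors have $O(z)$ nonzero entries. By~\eqref{eq:Binv}, the quantities of Lemma~\ref{lem:skeleton} come from a combination of at most $z$ columns and a combination of at most $z$ rows of $B^{-1}$. The deletion of row $i$ has $c=-e_i$ and the dense vector $d^\top=e_i^\top M$. In this case $\hat d=0$, and $\beta^\top=e_i^\top CW^{-1}$ is part of a single row of $B^{-1}$. Column deletions are symmetric. So each update needs one such change of $\hat A$, and $O(1)$ products of $\hat A^{-1}$ or its transpose with vectors that have at most $z$ nonzero entries.

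\emph{Part 1.} We keep $\hat A$ in the data structure of~\cite{ANV}. The products take $O(N)$ entry queries. The change is a sum $\Delta_1+\dots+\Delta_k$ of $k=O(1)$ single-entry changes, and we must apply it without passing through a singular matrix. Let
\[
p(t_1,\dots,t_k)=\det\Big(\hat A+\sum_lt_l\Delta_l\Big)\Big/\det\hat A .
\]
By the matrix determinant lemma, $p$ is a $k\times k$ determinant that is known after $k^2$ entry queries. It is nonzero at $(0,\dots,0)$ and at $(1,\dots,1)$. We move the $t_l$ one by one from $0$ to a number $\tau$, and then one by one from $\tau$ to $1$. At each of the $2k$ points reached, $p$ is a polynomial in $\tau$ of degree at most $k$. It is nonzero at $\tau=0$ in the first half, and at $\tau=1$ in the second half. So some $\tau\in\{1,\dots,2k^2+1\}$ keeps every intermediate matrix nonsingular, and we find it by trial.

\emph{Part 2.} We use Sankowski's lazy updates~\cite{San}. Store $\hat A^{-1}=\Psi+UV^\top$, where $U,V$ have $O(\sqrt N)$ columns. A product with a vector that has $O(z)$ nonzero entries costs $O(Nz+N^{3/2})$. By~\eqref{eq:wood}, a change needs $O(1)$ such products and appends $O(1)$ columns to $U$ and $V$. Every $\lceil\sqrt N\rceil$ updates, we start to fold the columns then present into a copy of $\Psi$. This takes $N^{2+o(1)}$ operations, which we spread over the next $\lceil\sqrt N\rceil$ updates.

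For longer sequences, we rebuild in phases of $\lceil N/4\rceil$ updates. We keep an extra explicit copy of $M$ and $b$. During the first half of a phase this copy is frozen, and we compute a skeleton and initialize a new structure from it. During the second half we replay the updates of the phase at twice their rate, on the copy and on the new structure. The initialization adds $N^{\omega-1+o(1)}=O(N^{1.4})$ operations per update.
\end{proof}

For nonsingular $M$ and $b=e_j$, the solution is a column of $M^{-1}$. So any improvement of Theorem~\ref{thm:sparse}(1) would also improve on~\cite{ANV} for entry updates and column queries. We now turn to specific embeddings.

\begin{corollary}
\label{cor:adjacency}
Let $M$ be the weighted adjacency matrix of a directed or undirected graph.
\begin{enumerate}
\item If $M$ and $b$ have integer entries of absolute value at most $2^L$, the exact solution can be updated after any graph update operation in $\Ot(n\bar rL)\subseteq\Ot(n^2L)$ bit operations.
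\item If the data are real and every inserted node arrives with at most $z$ edges, the exact solution can be updated in $O(nz)+n^{3/2+o(1)}$ arithmetic operations, and in $O(n^{1.4998668})$ if $z$ is constant. Deleted nodes may have any degree.
\end{enumerate}
\end{corollary}

\begin{proof}
An edge operation changes at most two entries. A node deletion deletes a row and a column. A node insertion adds a zero row and a zero column, sets one entry of $b$, and adds two matrices $e_id^\top$ and $ce_i^\top$, where $c,d$ list the new weights. Apply Theorems~\ref{thm:main} and~\ref{thm:sparse}.
\end{proof}

\begin{corollary}
\label{cor:laplacian}
Let $M$ be the weighted Laplacian of an undirected graph. Allow all edge operations, and insertions and deletions of nodes of constant degree. The exact solution can be updated in $O(n^{1.4998668})$ arithmetic operations. If $M$ and $b$ have integer entries of absolute value at most $2^L$, it can be updated in $\Ot(n^2L)$ bit operations.
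\end{corollary}

\begin{proof}
Changing the weight of $\{i,j\}$ by $w$ adds $w(e_i-e_j)(e_i-e_j)^\top$ to $M$. An allowed node operation consists of a constant number of such changes and the insertion or deletion of an isolated node with its measured value.
\end{proof}

For embeddings with few columns, the dependence on $n$ can be made polylogarithmic.

\begin{corollary}
\label{cor:tall}
Let $M$ have $L$-bit data, a fixed number $m$ of columns and at most $n$ rows. Suppose each update inserts or deletes a row, changes an entry of $b$, or adds $cd^\top$, where $c$ has at most $z$ nonzero entries. Then the exact solution can be updated in $\Ot(m(\bar r+z)L)$ bit operations.
\end{corollary}

\begin{proof}
We have $M^\dag b=(M^\top M)^\dag M^\top b$. The matrix $M^\top M$ has the rank of $M$, and its entries have $O(L+\log n)$ bits. For $M'=M+cd^\top$,
\[
M'^\top M'=M^\top M+(M^\top c)d^\top+d(M'^\top c)^\top .
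\]
Computing these update vectors, and revising $M$ and $M^\top b$, costs $\Ot(mzL)$. A row insertion or deletion is the case $z=1$, and a change of $b$ costs $\Ot(mL)$. Apply the algorithm of Theorem~\ref{thm:main} to $M^\top M$ and $M^\top b$.
\end{proof}

\section{Length of the exact solution}
\label{sec:size}

Two examples show that the bit bounds are optimal up to logarithmic factors, for any algorithm that writes out the solution as binary fractions after each update.

\subsection{Embeddings of a given rank}

Let $2\le r\le\min(n,m)$ and $a=2^L$. Let the first $r$ equations of $Mx=b$ be
\[
x_1=1,\qquad x_i-ax_{i-1}=0\quad(1<i<r),\qquad x_r+\dots+x_m-ax_{r-1}=0,
\]
and let all other rows be zero. The rank is $r$. The solution of least norm has $x_i=a^{i-1}$ for $i<r$, and $x_i=a^{r-1}/(m-r+1)$ for $i\ge r$. Each of the last $\lfloor m/2\rfloor$ numerators has at least $\max\{1,\,rL/2-\log m\}$ bits. So the output has $\Omega(mrL/\log m)$ bits. If the entry $M_{2,1}$ is set to zero, the solution is $e_1$, so one entry change produces this whole output. This matches Theorem~\ref{thm:main} for $n=O(m)$, and Corollary~\ref{cor:tall} for $z=O(r)$.

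\subsection{Unweighted graphs}

Let $n$ be even. Let $D$ be the $0/1$ matrix of order $n/2$ with $D_{ij}=1$ exactly when $i-j\in\{0,1,3\}$. Then $M=\left(\begin{smallmatrix}0&D\\D^\top&0\end{smallmatrix}\right)$ is the adjacency matrix of a simple graph of maximum degree at most $3$. For $b=e_1$, the solution is $(0,x)$, where $x_1=1$ and $x_i=-x_{i-1}-x_{i-3}$ for $i>1$, with $x_i=0$ for $i\le0$. The signs alternate, so
\[
|x_i|=|x_{i-1}|+|x_{i-3}|\ge2|x_{i-3}| .
\]
Hence $|x_i|\ge2^{\lfloor(i-1)/3\rfloor}$, and the solution has $\Omega(n^2)$ bits. This matches Corollary~\ref{cor:adjacency}(1). Since $D^{-1}$ is lower triangular Toeplitz with first column $x$, the explicit pseudoinverse kept in~\cite{Che} has $\Omega(n^3)$ bits on this graph.

\section{Conclusion}
\label{sec:conclusion}

We showed that the exact solution of dynamic graph regression can be updated deterministically in $\Ot((n+m)\bar rL)$ bit operations, for any update-efficient embedding with $L$-bit data. For square embeddings, this is the worst-case cost of writing the answer, up to logarithmic factors. We also showed that, in the arithmetic model, edge updates for matrices of any rank cost no more than maintaining an ordinary inverse with row and column queries. One case remains outside these bounds, as it does in~\cite{Che}. Inserting or deleting a node of large degree changes the Laplacian by a matrix of large rank, and our algorithms then pay separately for each of its edges.

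\end{document}
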